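# Lower bounds for Bregman projection algorithms with nonquadratic separable kernels on inconsistent split feasibility problems

Claude

*Autonomous unpublished manuscript*

**MSC:** 47J25, 47H10, 65K15, 68Q17

**Keywords:** Split feasibility problem; Bregman projection; CQ algorithm; Inconsistent constraints; Oracle complexity

**Abstract.** The Bregman projection algorithms of Liu, Li and Tan are analyzed under the assumption that the split feasibility problem has a solution. The classical CQ algorithm needs no such assumption when the constraint set is bounded. We study the inconsistent case for separable kernels whose integrand has a nonconstant Lipschitz second derivative lying between two positive constants. On a bounded constraint set, the stationarity residual can be reduced to the order of the gap $\Delta$ between the constraints. For every such kernel on $L^2$ and every small $\Delta>0$, we construct bounded sets on which the residual is everywhere at least a constant times $\Delta$. After a rescaling of this example, both algorithms fail to converge in norm from every starting point. In dimension $4d$ with $d\ge16$, stationary points exist, but reaching a small residual $\varepsilon$ takes $\varepsilon^{-\Theta(d)}$ projections in the worst case, even for randomized methods. For quadratic kernels, $O(\varepsilon^{-2})$ projections suffice in every dimension. Both lower bounds also hold for the Kullback–Leibler kernel.

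## 1. Introduction

Consider a bounded linear operator $A:H_1\to H_2$ between real Hilbert spaces, and nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point
$$x\in C\quad\text{with}\quad Ax\in Q. \tag{1.1}$$
When $Q$ comes from noisy measurements, the gap $\Delta:=\operatorname{dist}(A(C),Q)$ may be positive, and then (1.1) has no solution.

Byrne's CQ algorithm [2],
$$x_{n+1}=P_C\big(x_n-\alpha A^*(I-P_Q)Ax_n\big),\qquad 0<\alpha<2/\|A\|^2, \tag{1.2}$$
tolerates this situation. If $C$ is bounded, it converges weakly to a minimizer of $\operatorname{dist}(Ax,Q)$ over $C$; see [3]. In a similar vein, Bauschke [4] proved that compositions of metric projections always have approximate fixed points.

Liu, Li and Tan [5] introduced two Bregman algorithms for (1.1), one of Halpern type and one of hybrid type. They use kernels $f$ on $H_1$ and $g$ on $H_2$, and replace the direction in (1.2) by
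$$F(x):=A^*\big(\nabla g(Ax)-\nabla g(\Pi_Q^gAx)\big). \tag{1.3}$$
For every $f$ and every $\alpha>0$, the fixed points of the Bregman CQ operator $x\mapsto\Pi_C^f\nabla f^*(\nabla f(x)-\alpha F(x))$ are the zeros of
$$\operatorname{res}(x):=\operatorname{dist}\big(0,F(x)+\mathcal N_C(x)\big),\qquad x\in C, \tag{1.4}$$
where $\mathcal N_C$ is the normal cone. We call these points *stationary*. They are exactly the points that pass the stopping test of the hybrid algorithm.

The theorems of [5] assume that (1.1) is consistent. In the deblurring experiment of that paper, which includes the Kullback–Leibler kernel, $Q$ is centered at the noise-free data. This suggests a question: *how much of the theory survives when $\Delta>0$, and can another algorithm recover the rest?*

Positive results for inconsistent problems rest on an objective function. If $Q$ is a singleton, then (1.3) is a gradient, as in the entropy methods of [6]. Bauschke, Combettes and Noll [7] alternate left and right Bregman steps in order to minimize a joint objective. Xu et al. [8] minimize a Bregman proximity function, and a recent stochastic Bregman scheme for possibly inconsistent problems appears in [9]. For a general set $Q$, however, (1.3) need not be a gradient.

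Negative results for Bregman methods include nonconvergent mirror descent [10], the impossibility of acceleration under relative smoothness [11], and trapping near the boundary of the domain [12]. These concern minimization, and their kernels are either specially built or singular. Here the kernel is given in advance and may be arbitrarily close to the Euclidean one.

For the nonquadratic separable kernels specified in Section 2 and bounded $C$, we prove the following.

(i) The residual can be reduced to $O(\Delta+n^{-1/2})$ with $n$ projections. In $L^2$ the term of order $\Delta$ is unavoidable, because there may be no better point (Proposition 1 and Theorem 1).

(ii) On a rescaling of the same example, neither algorithm of [5] converges in norm, whatever its starting points and parameters (Theorem 2).

(iii) For $H_1=\mathbb R^{4d}$, $H_2=\mathbb R^{8d}$, $d\ge16$ and small $\varepsilon$, every randomized method needs more than $\varepsilon^{-d/600}$ projections in the worst case to reach residual $\varepsilon$. Grid search is therefore optimal up to the constant in the exponent (Theorem 3).

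One ingredient is borrowed. Lipschitz maps without approximate fixed points go back to Benyamini and Sternfeld [13] and Lin and Sternfeld [14]. Hiding a fixed point at the end of a long path is the idea of Hirsch, Papadimitriou and Vavasis [15]. It was extended to randomized methods by Babichenko [16], and to the normalized Euclidean norm by Rubinstein [17]. Lemmas 2 and 3 below are a variant of these constructions. The new step is to store an arbitrary Lipschitz map in a convex set so that (1.3) detects its fixed points, while each projection reveals the map only on a small ball.

Section 2 collects the tools, and Section 3 proves the main results. Section 4 gives two explicit Kullback–Leibler examples, and Section 5 discusses the scope of the results.

## 2. Preliminaries

**Definition 1.** For a differentiable strongly convex function $g$, the Bregman distance is $D_g(q,y)=g(q)-g(y)-\langle\nabla g(y),q-y\rangle$. The Bregman projection $\Pi_Q^gy$ is the minimizer of $D_g(\cdot,y)$ over $Q$.

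By first-order optimality, a point $q\in Q$ equals $\Pi_Q^gy$ if and only if
$$\nabla g(y)-\nabla g(q)\in\mathcal N_Q(q). \tag{2.1}$$

Throughout, $\Omega$ is either $[0,1]$ with Lebesgue measure or $\{1,\dots,d\}$ with the uniform probability measure. We put
$$E=L^2(\Omega),\qquad H_1=E^4,\qquad H_2=E^8,\qquad X=\{u\in E:|u|\le1\}.$$
Inequalities between functions hold almost everywhere. The kernel on $H_2$ is
$$g(\eta_1,\dots,\eta_8)=\sum_{i=1}^8\int_\Omega\phi(\eta_i),$$
subject to two conditions.

(B1) $\phi\in C^2(\mathbb R)$, $0<m\le\phi''\le M$, and $\phi''$ is Lipschitz continuous.

(B2) $\phi''$ is not constant on a given compact interval $J$.

By (B1), $g$ is $m$-strongly convex and has an $M$-Lipschitz gradient, so it is admissible in [5]. Let $Y\subset H_2$ be the set of elements whose eight components take values in $J$.

**Remark 1.** Our examples satisfy $A(C)\cup Q\subset Y$, so the values of $F$ on $C$ depend only on $\phi|_J$. A $C^3$ function with positive second derivative on $J$ can be extended to satisfy (B1) by continuing $\phi''$ as a constant on each side of $J$. Hence Theorem 1(i) and Theorem 3 also apply to $\phi(t)=t\log t$ and $\phi(t)=-\log t$, with $J\subset(0,\infty)$.

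**Lemma 1.** *The map $\Pi_Q^g$ is $M/m$-Lipschitz, and $F$ is Lipschitz with constant $\Lambda:=M(1+M/m)\|A\|^2$.*

**Proof.** Let $q,q'$ be the projections of $y,y'$. By (2.1),
$$m\|q-q'\|^2\le\langle\nabla g(q)-\nabla g(q'),q-q'\rangle\le\langle\nabla g(y)-\nabla g(y'),q-q'\rangle\le M\|y-y'\|\|q-q'\|.$$
Both assertions follow. □

**Definition 2.** Let $0<r\le1/20$. A family in $X$ is *$r$-independent* if every linear combination of at most four distinct members satisfies $\|\sum a_jv_j\|\ge20r\max|a_j|$.

The Rademacher functions on $[0,1]$ form an infinite $1/20$-independent family.

**Lemma 2.** *Let $\Omega=\{1,\dots,d\}$, $d\ge16$ and $r\le1/600$. If $4\le n\le(20r)^{-d/16}$, then there is an $r$-independent family with $n$ members.*

**Proof.** Write $t=20r\le1/30$, and choose $n$ independent uniform points of $X=[-1,1]^d$. The standard Euclidean unit ball has volume at most $(2\pi e/d)^{d/2}$. Hence a ball of radius $2t$ in $E$ has probability at most $(5t)^d$.

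The unit ball of a subspace of dimension at most three has a $t$-net with at most $(3/t)^3$ points, and it contains the orthogonal projection of $X$. So a given point lies within distance $t$ of the span of three given others with probability at most
$$(3/t)^3(5t)^d<t^{d/2-4}\le t^{d/4}.$$
There are at most $n^4\le t^{-d/4}$ such events. With positive probability none occurs, and then the family is $r$-independent. □

Let $3\le N\le\infty$, and let $v_1,v_2,\dots$ be an $r$-independent sequence of length $N$. Put $v_j=0$ for $j\le0$, and $v_j=v_N$ for $j>N$ if $N$ is finite. For $1\le j\le N$ and $u\in X$, define
$$S_j=[v_{j-1},v_j],\qquad \rho_j(u)=\operatorname{dist}(u,S_j),\qquad I(u)=\{j:\rho_j(u)<4r\}.$$

**Lemma 3** (cf. [13–17]). *One can associate with each such sequence a map $\Phi:X\to X$ with the following properties.*

*(i) $\Phi$ is $27/r$-Lipschitz.*

*(ii) If $\|u-\Phi(u)\|<r/2$, then $N<\infty$ and $\rho_j(u)<r/2$ for some $j\in\{N-1,N\}$.*

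*(iii) The restriction of $\Phi$ to $\{w\in X:\|w-u\|\le r\}$ is determined by $I(u)$ and the vectors $v_i$ with $|i-j|\le4$ for some $j\in I(u)$.*

**Proof.** For $j\ge2$, each point of $S_j$ has a coefficient of at least $1/2$ on $v_{j-1}$ or $v_j$. Therefore
$$\operatorname{dist}\big(S_j,\operatorname{span}\{v_{i-1},v_i\}\big)\ge10r\qquad(2\le j\le N,\ i\le j-2). \tag{2.2}$$
In particular, $I(u)$ is contained in a pair of consecutive integers.

Let $\gamma:\mathbb R\to X$ be the piecewise affine curve with $\gamma(j)=v_j$. It is $2$-Lipschitz. Put $\rho=\inf_j\rho_j$ and $\omega_j=(3r-\rho_j)_+$. Where $\rho(u)<2r$, set
$$t(u)=\frac{\sum_jj\,\omega_j(u)}{\sum_j\omega_j(u)}.$$
The denominator exceeds $r$, and $|t(u)-j|\le1$ whenever $\omega_j(u)>0$.

Let $\psi$ equal $3$ on $[0,r/2]$ and $-3$ on $[r,\infty)$. Let $\chi$ equal $1$ on $[0,r]$ and $0$ on $[2r,\infty)$. Interpolate both functions affinely, and define
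$$\Phi(u)=\begin{cases}\chi(\rho(u))\,\gamma\big(t(u)+\psi(\rho(u))\big),&\rho(u)<2r,\\0,&\rho(u)\ge2r.\end{cases}$$
If $\|w-u\|\le r$, then every index with $\omega_j(w)>0$ lies in $I(u)$. Moreover, when $\rho(w)<2r$, the argument of $\gamma$ lies in $[j-4,j+4]$ for each such index. This gives (iii).

For (i), let $l=\|u-w\|$. If $l>r$, use $\|\Phi(u)-\Phi(w)\|\le2$. If $\rho(w)\ge2r$, then $\|\Phi(u)-\Phi(w)\|\le\chi(\rho(u))\le l/r$, and the same holds with $u$ and $w$ exchanged. In the remaining case, the formula $t=i+\omega_{i+1}/(\omega_i+\omega_{i+1})$ holds at both points with the same $i$. The weights are $1$-Lipschitz and the denominators exceed $r$, so $|t(u)-t(w)|\le l/r$. Hence
$$\|\Phi(u)-\Phi(w)\|\le \frac lr+2\Big(\frac lr+\frac{12l}r\Big)=\frac{27l}r.$$

For (ii), we distinguish three cases.

*Case 1.* Suppose that $r/2\le\rho(u)\le r$ or $\rho(u)\ge2r$. Then $\Phi(u)$ lies on the curve, so $\|u-\Phi(u)\|\ge\rho(u)\ge r/2$.

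*Case 2.* Suppose that $r<\rho(u)<2r$, and choose $j$ with $\rho_j(u)<2r$. The argument of $\gamma$ is at most $j-2$. If $j=1$, then $\Phi(u)=0$ lies on the curve and $\|u-\Phi(u)\|>r$. If $j\ge2$, then (2.2) gives $\|u-\Phi(u)\|\ge8r$.

*Case 3.* Suppose that $\rho_j(u)<r/2$ for some $j$. The argument of $\gamma$ is at least $j+2$. If $j+2\le N$, then $\Phi(u)\in S_i$ for some $i\ge j+2$, and (2.2) gives $\|u-\Phi(u)\|\ge9r$. Only the possibility stated in (ii) remains. □

## 3. Constructions and lower bounds

### 3.1. First lower bound: a floor for the residual

We first record what can be achieved without consistency, using the usual Fejér estimate with an error term.

**Proposition 1.** *Assume (B1), let $C$ be bounded, and let $A\ne0$. Take $x_1\in C$, $\alpha=1/(M\|A\|^2)$ and $x_{k+1}=P_C(x_k-\alpha F(x_k))$. Then*
$$\min_{k\le n}\operatorname{res}(x_k)\le M\|A\|\Big(2\Delta+\frac{\|A\|\operatorname{diam}C}{\sqrt n}\Big). \tag{3.1}$$

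**Proof.** By weak compactness there are $\hat x\in C$ and $\hat q\in Q$ with $\|A\hat x-\hat q\|=\Delta$. Put $q_k=\Pi_Q^gAx_k$ and $R_k=\nabla g(Ax_k)-\nabla g(q_k)$. By (B1) and (2.1),
$$\langle F(x_k),x_k-\hat x\rangle=\langle R_k,(Ax_k-q_k)+(q_k-\hat q)+(\hat q-A\hat x)\rangle\ge\frac{\|R_k\|^2}M-\Delta\|R_k\|.$$
Consequently,
$$\|x_{k+1}-\hat x\|^2\le\|x_k-\hat x\|^2-\frac\alpha M\|R_k\|\big(\|R_k\|-2M\Delta\big).$$
Summing over $k\le n$, we find an index with
$$\|R_k\|(\|R_k\|-2M\Delta)\le M^2\|A\|^2(\operatorname{diam}C)^2/n.$$
Since $\operatorname{res}(x_k)\le\|A\|\|R_k\|$, this gives (3.1). □

**Remark 2.** If $\phi$ is quadratic, this iteration is the CQ algorithm. Its operator is $2/3$-averaged and has a fixed point, so $\sum_k\|x_{k+1}-x_k\|^2\le2(\operatorname{diam}C)^2$. Also $\operatorname{res}(x_{k+1})\le2\|x_{k+1}-x_k\|/\alpha$. Thus $O(\varepsilon^{-2})$ projections give residual $\varepsilon$, independently of $\Delta$ and of the dimension.

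We now construct the examples. Let $\Phi:X\to X$ be $L$-Lipschitz. Put $K^+=\{(u,h,v)\in X^3:u^2\le h\}$. For $w\in X$, define the affine function
$$e_w(u,h)=\int_\Omega(h-2wu+w^2)=\int_\Omega(h-u^2)+\|u-w\|^2. \tag{3.2}$$
The map $\Phi$ is stored in the closed convex set
$$K=\big\{(u,h,v)\in K^+:\ \|v-\Phi(w)\|^2\le L^2e_w(u,h)\ \text{ for all }w\in X\big\}. \tag{3.3}$$
These are the ball constraints familiar from Kirszbraun's extension theorem, made jointly convex by lifting to a paraboloid. Since $e_w(u,u^2)=\|u-w\|^2$, we have
$$(u,u^2,\Phi(u))\in K\qquad\text{for every }u\in X. \tag{3.4}$$

By (B2), we can fix interior points $a,b$ of $J$ with $\phi''(a)>\phi''(b)$. For a small $s>0$, put
$$\kappa=s^3\big(\phi''(a)-\phi''(b)\big),\qquad\delta=\sqrt{\kappa/m},\qquad\zeta=\frac{\kappa}{\phi'(a)-\phi'(b)}.$$
Define $A(\xi_1,\dots,\xi_4)=(\eta_1,\dots,\eta_8)$ by
$$\begin{aligned}
\eta_i&=a\xi_4+\delta\xi_i\quad(i=1,2,3),&\qquad \eta_8&=a\xi_4+\zeta\xi_2,\\
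\eta_4&=a\xi_4-2s\xi_3+s^2\xi_1,&\eta_5&=b\xi_4-2s\xi_3,\\
\eta_6&=a\xi_4+2s\xi_3-s^2\xi_1,&\eta_7&=b\xi_4+2s\xi_3.
\end{aligned} \tag{3.5}$$
The two sets are
$$\begin{aligned}
C&=\{|\xi_1|\le4,\ |\xi_2|\le4,\ |\xi_3|\le1,\ \xi_4=1\},\\
Q&=\{(\eta_i)\in Y:\ (\eta_1,\eta_2,\eta_3)\in(a,a,a)+\delta K,\ \ \eta_4=\eta_5,\ \ \eta_6=\eta_7,\ \ \eta_8=b\}.
\end{aligned} \tag{3.6}$$
Thus $C$ is a box, $A$ acts pointwise by an $8\times4$ matrix, and only $Q$ involves the values of $\Phi$. For $s\le1$, both $\|A\|$ and $\operatorname{diam}C$ are bounded independently of $s$ and $\Omega$.

**Lemma 4.** *There are $c_0>0$ and $s_0\in(0,1]$, depending only on $\phi$ and $J$, with the following property. If $0<s\le s_0$, then $A(C)\subset Y$, and every $x=(\xi_1,\dots,\xi_4)\in C$ satisfies*
$$\|\xi_3-\Phi(\xi_3)\|\le\varepsilon'+L\sqrt{3\varepsilon'},\qquad\text{where }\ \varepsilon'=\frac{\operatorname{res}(x)}\kappa+2c_0s.$$

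**Proof.** For small $s$, all components of $Ax$ are uniformly close to $a$ or $b$. Hence $A(C)\subset Y$, and we may also assume that $[a-\delta,a+\delta]\subset J$. Write $Ax=(\eta_i)$ and
$$(R_1,\dots,R_8)=\nabla g(Ax)-\nabla g(\Pi_Q^gAx).$$

Since $Q$ is a product and $g$ is separable, the projection can be computed block by block. Its first three components are $a+\delta p_i$ for some $p=(p_1,p_2,p_3)\in K$. Put $\nu=(\delta/\kappa)(R_1,R_2,R_3)$. By (2.1), $\nu\in\mathcal N_K(p)$. Since $\phi''\ge m$ and $\delta^2m=\kappa$, we have pointwise
$$\operatorname{sign}\nu_i=\operatorname{sign}(\xi_i-p_i),\qquad|\nu_i|\ge|\xi_i-p_i|. \tag{3.7}$$

The fourth and fifth components of the projection both equal $(\phi')^{-1}\big(\tfrac12\phi'(\eta_4)+\tfrac12\phi'(\eta_5)\big)$, which lies in $J$. The sixth and seventh are obtained in the same way. Hence
$$R_4=-R_5=\tfrac12\big(\phi'(\eta_4)-\phi'(\eta_5)\big),\qquad R_6=-R_7=\tfrac12\big(\phi'(\eta_6)-\phi'(\eta_7)\big),$$
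and $R_8=\phi'(\eta_8)-\phi'(b)$. By (3.5), the first three components of $F(x)$ are
$$F_1=\kappa\nu_1+s^2(R_4-R_6),\qquad F_2=\kappa\nu_2+\zeta R_8,\qquad F_3=\kappa\nu_3.$$
Rows four to seven cancel exactly in $F_3$. They do not cancel in $F_1$. Indeed, since $\phi''$ is Lipschitz,
$$\begin{aligned}
R_4-R_6&=\tfrac12\big(\phi'(\eta_4)-\phi'(\eta_6)\big)-\tfrac12\big(\phi'(\eta_5)-\phi'(\eta_7)\big)\\
&=-2s\xi_3\big(\phi''(a)-\phi''(b)\big)+O(s^2).
\end{aligned}$$
Also $\zeta R_8=\kappa+O(\zeta^2)$. These estimates are pointwise and uniform over $C$. Therefore
$$\kappa^{-1}(F_1,F_2,F_3)=\nu-(2\xi_3,-1,0)+(\theta_1,\theta_2,0),\qquad|\theta_1|,|\theta_2|\le c_0s. \tag{3.8}$$

Decrease $s_0$ so that $c_0s_0\le1$. By (3.7), (3.8) and $|p_i|\le1$, for each $i\le3$ we have $F_i\ge0$ where $\xi_i$ attains its upper bound, and $F_i\le0$ where it attains its lower bound. The $i$th component of any element of $\mathcal N_C(x)$ has the same signs on these two sets and vanishes elsewhere. It follows that $\operatorname{res}(x)\ge\|(F_1,F_2,F_3)\|$. With $w=\xi_3$, formula (3.8) now gives
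$$\|\nu-(2w,-1,0)\|\le\varepsilon'.$$

By (3.4), the point $z=(w,w^2,\Phi(w))$ belongs to $K$. Hence $\langle\nu,z-p\rangle\le0$. Since $\|z-p\|\le3$, we obtain
$$e_w(p_1,p_2)=\langle(2w,-1,0),z-p\rangle\le3\varepsilon'.$$
Then (3.3) gives $\|p_3-\Phi(w)\|\le L\sqrt{3\varepsilon'}$, while (3.7) gives $\|w-p_3\|\le\|\nu_3\|\le\varepsilon'$. Adding the two estimates proves the lemma. □

From now on $\Phi$ is the map of Lemma 3, and
$$L=27/r,\qquad s=c_1r^4,\qquad c_1=\min\{s_0,\,10^{-5}/(1+2c_0)\}.$$
Then $\kappa s=c_2r^{16}$, where $c_2>0$ depends only on $\phi$ and $J$. If $\operatorname{res}(x)\le\kappa s$, then $\varepsilon'\le10^{-5}r^4$. So Lemma 4 yields
$$\operatorname{res}(x)\le c_2r^{16}\quad\Longrightarrow\quad\|\xi_3-\Phi(\xi_3)\|<r/2. \tag{3.9}$$

The next theorem shows that the dependence on $\Delta$ in (3.1) has the best possible order.

**Theorem 1.** *Assume (B1) and (B2), and let $\Omega=[0,1]$. There are a bounded linear operator $A$, a bounded closed convex set $C$ with $A(C)\subset Y$, and constants $c,\Delta_1>0$ with the following property. For every $\Delta\in(0,\Delta_1]$ there is a closed convex set $Q\subset Y$ with $\operatorname{dist}(A(C),Q)=\Delta$ such that*

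*(i) $\operatorname{res}(x)\ge c\Delta$ for all $x\in C$;*

*(ii) $\|y-\Pi^g_{A(C)}\Pi_Q^gy\|\ge c\Delta$ for all $y\in H_2$.*

**Proof.** Apply Lemma 3 to the Rademacher functions, with $N=\infty$ and $r=1/20$. Let $A$, $C$ and $Q^1$ be given by (3.5) and (3.6). By Lemma 3(ii) and (3.9), the residual exceeds $\varepsilon_1:=c_2r^{16}$ everywhere on $C$. Proposition 1 then shows that $\Delta_1:=\operatorname{dist}(A(C),Q^1)$ is positive.

Given $\Delta$, put $\ell=(\Delta/\Delta_1)^2$ and $Q=\{y\in Y:y(\ell\,\cdot)\in Q^1\}$. On $[0,\ell]$ the new problem is a compressed copy of the old one. On $(\ell,1]$ the projection leaves $Ax$ unchanged for every $x\in C$. Hence the gap and the infimum of the residual are both multiplied by $\sqrt\ell$. This proves (i) with $c=\varepsilon_1/\Delta_1$.

For (ii), note that $A(C)$ is convex and weakly compact. Write $\Pi^g_{A(C)}\Pi_Q^gy=Ax$ with $x\in C$. By (2.1),
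$$A^*\big(\nabla g(\Pi_Q^gy)-\nabla g(Ax)\big)\in\mathcal N_C(x).$$
Adding $F(x)$ and using Lemma 1, we get
$$\operatorname{res}(x)\le\big\|A^*\big(\nabla g(\Pi_Q^gy)-\nabla g(\Pi_Q^gAx)\big)\big\|\le\frac{M^2\|A\|}m\|y-Ax\|.$$
So (ii) follows from (i) after decreasing $c$. □

**Remark 3.** Part (ii) shows that the theorem of [4] fails for each of these kernels, already for two bounded sets.

We turn to the two methods of [5]. Let $f:H_1\to\mathbb R$ be $\mu$-strongly convex, with a gradient that is uniformly continuous on bounded sets. Every kernel admitted in [5] has these properties. Both methods start from $x_0,x_1\in H_1$ and first compute
$$\nabla f(y_n)=\nabla f(x_n)+\beta_n\big(\nabla f(x_{n-1})-\nabla f(x_n)\big),$$
where $\{\beta_n\}$ is bounded.

**Algorithm 1** ([5], Halpern type). Put $G(y)=\nabla f(y)-\nabla f(\Pi_C^fy)+F(y)$. Stop if $G(y_n)=0$. Otherwise, with $\lambda_n\to0$, set
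$$\nabla f(x_{n+1})=\lambda_n\nabla f(x_0)+(1-\lambda_n)\big(\nabla f(y_n)-\alpha_nG(y_n)\big).$$

**Algorithm 2** ([5], hybrid type). Put $z_n=\Pi_C^f\nabla f^*(\nabla f(y_n)-\alpha_nF(y_n))$. Stop if $z_n=y_n$. Otherwise set $x_{n+1}=\Pi^f_{C_n\cap Q_n}x_0$, where
$$C_n=\{z:D_f(z,z_n)\le D_f(z,y_n)\},\qquad Q_n=\{z:\langle\nabla f(x_0)-\nabla f(x_n),z-x_n\rangle\le0\}.$$

The steps $\alpha_n$ are found by geometric backtracking from a fixed value. Both searches accept a trial step $\alpha$ whenever its trial point $z$ satisfies
$$\alpha\big(D_f(z,y_n)+D_g(Az,Ay_n)\big)\le\tau D_f(z,y_n),$$
with a fixed $\tau\in(0,1)$. Under (B1) we have $D_g(Az,Ay)\le(M\|A\|^2/\mu)D_f(z,y)$, and so $\inf_n\alpha_n>0$.

**Theorem 2.** *Let $(A,C,Q)$ be as in Theorem 1, and let $f$ be as above. For every sufficiently small $\vartheta>0$, the problem $(\vartheta A,\vartheta^{-1}C,Q)$, which has the same gap $\Delta$, has the following properties for all starting points and all admissible parameters.*

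*(i) Algorithm 1 never stops, and its sequence is unbounded or satisfies $\limsup_n\|x_{n+1}-x_n\|>0$.*

*(ii) Algorithm 2 never passes its stopping test. Either some $C_n\cap Q_n$ is empty, or $\|x_n\|\to\infty$.*

**Proof.** For the unscaled problem, let $\varepsilon=c\Delta$, let $B=\sup_C\|F\|$, and let $\Lambda$ be as in Lemma 1. In the rest of the proof, $C$, $F$ and $\operatorname{res}$ refer to the scaled problem. Then $F$ is $\vartheta^2\Lambda$-Lipschitz, and on $C$ we have $\|F\|\le\vartheta B$ and $\operatorname{res}\ge\vartheta\varepsilon$.

(i) For $y\in H_1$, put
$$\bar y=\Pi_C^fy,\qquad \nu=\nabla f(y)-\nabla f(\bar y)\in\mathcal N_C(\bar y),\qquad S=\|\nu+F(\bar y)\|\ge\vartheta\varepsilon.$$
Then $\mu\|y-\bar y\|\le\|\nu\|\le(1+B/\varepsilon)S$. For small $\vartheta$, it follows that
$$\|G(y)\|\ge S-\vartheta^2\Lambda\|y-\bar y\|\ge S/2\ge\vartheta\varepsilon/2\qquad\text{for all }y\in H_1. \tag{3.10}$$
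In particular, the algorithm never stops. If $\{x_n\}$ were bounded with $x_{n+1}-x_n\to0$, uniform continuity of $\nabla f$ would give
$$(1-\lambda_n)\alpha_nG(y_n)=\nabla f(y_n)-\nabla f(x_{n+1})+\lambda_n\big(\nabla f(x_0)-\nabla f(y_n)\big)\to0.$$
This contradicts (3.10).

(ii) By (2.1), $\alpha_n^{-1}(\nabla f(y_n)-\nabla f(z_n))-F(y_n)\in\mathcal N_C(z_n)$. Hence
$$\vartheta\varepsilon\le\operatorname{res}(z_n)\le\alpha_n^{-1}\|\nabla f(y_n)-\nabla f(z_n)\|+\vartheta^2\Lambda\|y_n-z_n\|, \tag{3.11}$$
which excludes $z_n=y_n$.

Suppose that all iterates are defined and that $\|x_n\|\not\to\infty$. Since $x_{n+1}\in Q_n$,
$$D_f(x_{n+1},x_0)\ge D_f(x_n,x_0)+D_f(x_{n+1},x_n).$$
The nondecreasing sequence $D_f(x_n,x_0)$ has a bounded subsequence, so it converges. Thus $\{x_n\}$ is bounded and $x_{n+1}-x_n\to0$. It follows that $y_n-x_n\to0$ and $D_f(x_{n+1},y_n)\to0$. Since $x_{n+1}\in C_n$, we also get $x_{n+1}-z_n\to0$. Hence $y_n-z_n\to0$, contrary to (3.11). □

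### 3.2. Second lower bound: the number of projections

Let $\Omega=\{1,\dots,d\}$. Stationary points now exist by Brouwer's theorem, and we ask how many projections are needed to find one.

**Definition 3.** A *projection method* knows $\phi$, $A$ and $C$, and has access to $Q\subset Y$ only through queries. In a query it submits a continuous strictly convex function on $Y$ and receives the exact minimizer of that function over $Q$. The method may be adaptive and randomized, and its other computations are free. Its output is a point of $C$.

This model includes metric projections and Bregman projections of arbitrary points, with kernels that may change from one query to the next.

Let $Q^+$ be defined as in (3.6), with $K^+$ in place of $K$. This set does not depend on $\Phi$. The first three components of a point of $Q^+$ have the form $(a,a,a)+\delta(u,h,v)$, and we call $(u,h,v)$ its coordinates.

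**Lemma 5.** *Let $q^+$ minimize a query function over $Q^+$, and let $u^+$ be its first coordinate. The answer to the query is determined by the restriction of $\Phi$ to $W=\{w\in X:\|w-u^+\|\le r\}$.*

**Proof.** Define $Q'$ in the same way as $Q$, but impose the constraints in (3.3) only for $w\in W$. Then $Q\subset Q'\subset Q^+$. Let $q'$ be the minimizer over $Q'$, with first coordinate $u'$. It suffices to prove that $q'\in Q$.

Since $\|v-\Phi(w)\|\le2$, a point of $Q^+$ can violate the constraint indexed by $w$ only if $e_w<4/L^2$ at that point.

Suppose that $q'\ne q^+$. Their midpoint has a smaller function value than $q'$, so it lies in $Q^+\setminus Q'$. Its coordinates $(\bar u,\bar h,\bar v)$ therefore satisfy, for some $w$,
$$\tfrac14\|u'-u^+\|^2\le\int_\Omega(\bar h-\bar u^2)\le e_w(\bar u,\bar h)<4/L^2.$$
The first inequality uses $h\ge u^2$ at both endpoints. Thus $\|u'-u^+\|<4/L$, which also holds trivially if $q'=q^+$.

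Now let $w\in X\setminus W$. Since $r=27/L$, we have $\|u'-w\|>23/L$. By (3.2), $q'$ satisfies the constraint indexed by $w$. Hence $q'\in Q$. □

**Theorem 3.** *Assume (B1) and (B2). There is $\varepsilon_0>0$, depending only on $\phi$ and $J$, with the following property. For all $d\ge16$ and $0<\varepsilon\le\varepsilon_0$, there is an operator $A$ of the form (3.5), with $s\le s_0$, such that the following hold for the box $C$ in (3.6).*

*(i) For every projection method making at most $\varepsilon^{-d/600}$ queries, there is a nonempty compact convex set $Q\subset Y$ on which its output satisfies $\operatorname{res}(x)\le\varepsilon$ with probability at most $1/9$.*

*(ii) A deterministic method finds such a point for every nonempty compact convex set $Q\subset Y$, using at most $\varepsilon^{-4d}$ evaluations of $\Pi_Q^g$.*

**Proof.** Put $r=(\varepsilon/c_2)^{1/16}$ and $N=\lfloor(20r)^{-d/32}\rfloor$, and take $s=c_1r^4$ as before. We have $(20r)^{-d/32}=(c_3/\varepsilon)^{d/512}$ with $c_3=c_2/20^{16}$. So we can choose $\varepsilon_0\le1$, independently of $d$, such that
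$$r\le1/600\qquad\text{and}\qquad N\ge40\,\varepsilon^{-d/600}.$$

By Lemma 2 there is an $r$-independent family with $N^2$ members. Split it into $N$ groups of size $N$. Choose $v_j$ uniformly from the $j$th group, independently for $j=1,\dots,N$. Lemma 3 and (3.6) then give a random map $\Phi$ and a random set $Q$. By averaging, it is enough to bound the success probability of a deterministic method on this random problem.

Consider the following game. The player knows the groups and $v_1,\dots,v_5$. In a *probe*, the player names a member of some group $k$ and learns whether it is $v_k$. If it is, the player also receives all $v_i$ with $i\le\min\{k+5,N\}$. The revealed vectors thus always form an initial segment of the sequence. We prove (i) through three claims.

**Claim 1.** *For any $u\in X$, two probes determine $\Phi$ on the closed ball of radius $r$ about $u$ in $X$.*

Call a member $v$ of the family a *candidate* for $u$ if $\|u-\lambda v-\lambda'v'\|<4r$ for some other member $v'$, some $\lambda\ge1/2$ and some $\lambda'\in\mathbb R$. Fix one such representation, if any exists. A candidate outside $\{v,v'\}$ would give, by subtraction, a combination of at most four members with norm below $8r$ and one coefficient at least $1/2$. Definition 2 excludes this. So there are at most two candidates, and the player probes them.

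If $j\in I(u)$ and $j\ge2$, then $v_{j-1}$ or $v_j$ is a candidate. Its probe reveals all $v_i$ with $i\le\min\{j+4,N\}$. For $j=1$ these vectors are known from the start. The player can therefore compute $I(u)$ from the revealed segment, and Lemma 3(iii) applies.

**Claim 2.** *A method making $q$ queries yields a player who makes at most $2q+2$ probes and, whenever the method succeeds, probes one of $v_{N-2},v_{N-1},v_N$.*

For each query, the player computes $u^+$, which requires no knowledge of $\Phi$. By Lemma 5 and Claim 1, two probes then determine the answer. When the method returns $x$, the player probes the candidates for $\xi_3$. If $\operatorname{res}(x)\le\varepsilon$, then (3.9) and Lemma 3(ii) place $\xi_3$ within $r/2$ of $S_{N-1}\cup S_N$. So one of the last three vectors is a candidate.

**Claim 3.** *A player making $n\le N/10$ probes hits one of $v_{N-2},v_{N-1},v_N$ with probability at most $1/9$.*

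Call a probe *lucky* if it names some $v_k$ beyond the revealed segment. Without lucky probes, the segment grows by at most five per probe. Its length then stays at most $5+5n<N-2$, and none of the last three vectors is hit.

Conditionally on the earlier answers, each unrevealed $v_k$ is uniform on the members of its group that have not been excluded. At least $N-n$ members remain. Hence a lucky probe occurs with probability at most $n/(N-n)\le1/9$.

If $q\le\varepsilon^{-d/600}\le N/40$, then $2q+2\le N/10$. Claims 2 and 3 therefore prove (i).

For (ii), let $Tx=P_C(x-F(x))$. The map $T$ has a fixed point in $C$, and $I-T$ is $(2+\Lambda)$-Lipschitz. Here $\Lambda$ is bounded independently of $d$, $\varepsilon$ and $Q$. Since $x-F(x)-Tx\in\mathcal N_C(Tx)$, we have
$$\operatorname{res}(Tx)\le(1+\Lambda)\|x-Tx\|.$$
Evaluate $T$ on a grid in $C$ whose mesh is a sufficiently small constant times $\varepsilon$. Return $Tx$ for the grid point with the least value of $\|x-Tx\|$. Its residual is at most $\varepsilon$. The box has $3d$ free coordinates, so the grid has at most $(c_4/\varepsilon)^{3d}$ points, where $c_4$ depends only on $\phi$ and $J$. This is at most $\varepsilon^{-4d}$ once $\varepsilon_0$ is small. □

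**Remark 4.** The quantities $m$, $M$ and $\operatorname{diam}C$ are fixed in Theorem 3, and $\|A\|$ is uniformly bounded. Under such bounds, $O(\varepsilon^{-2})$ projections suffice if the problem is consistent (Proposition 1) or if $\phi$ is quadratic (Remark 2). The exponential cost requires both a positive gap and a nonquadratic kernel, but $M/m$ may be arbitrarily close to $1$.

## 4. Explicit examples

For the Kullback–Leibler kernel $\phi(t)=t\log t$, difficulties appear even when $Q$ is an explicitly given subspace. This section uses standard Euclidean spaces and closed formulas.

Let $C\subset[-1,1]^k$ be a box with coordinates $\xi_i$. Let $\sigma_1,\dots,\sigma_k$ be affine functions with $|\sigma_i|<1$ on $C$. For each $i$, give $A$ the four rows
$$2+\sigma_i+\xi_i,\qquad1+\sigma_i,\qquad2-\sigma_i-\xi_i,\qquad1-\sigma_i.$$
As in (3.5), the constants are supplied by an extra variable fixed at $1$, which we omit from the notation. Let $Q$ require the first two entries of each block to be equal, and likewise the last two. The formula for pairs in the proof of Lemma 4 gives
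$$F_i(x)=\operatorname{artanh}\frac{\xi_i+\sigma_i(x)}2-\operatorname{artanh}\sigma_i(x). \tag{4.1}$$
Thus $F_i(x)$ has the sign of $\xi_i-\sigma_i(x)$. On a box, these signs determine stationarity.

**Example 1.** Let $C=[-1/5,1/5]^2$ and $\sigma(x)=(2\xi_1+2\xi_2,\ 2\xi_2-2\xi_1)$. The signs of $F$ are those of $(-\xi_1-2\xi_2,\ 2\xi_1-\xi_2)$.

On the side $\xi_1=1/5$ we have $F_2>0$, so stationarity would force $\xi_2=-1/5$. At that corner $F_1>0$, so it is not stationary. The other sides follow by quarter turns. Hence the origin is the only stationary point.

By (4.1), $\langle F(x),x\rangle=-\frac12\|x\|^2+O(\|x\|^4)$. So $\|x-\alpha F(x)\|>\|x\|$ for all $\alpha>0$ and all small $x\ne0$. For every fixed step size, the iteration $x_{n+1}=P_C(x_n-\alpha F(x_n))$ therefore converges only if it lands exactly on the origin.

**Example 2.** Let $B$ be a rational $k\times k$ matrix with entries in $[1,2]$. Take
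$$C=[0,1/2]^k,\qquad \sigma(x)=x-\frac1{2k}\Big(Bx-\frac14\mathbf 1\Big).$$
Then $|\sigma_i|\le5/8$ on $C$. If $\xi_i=1/2$, then $F_i(x)>0$, so no upper bound is active at a stationary point. By (4.1), stationarity means
$$x\ge0,\qquad Bx\ge\tfrac14\mathbf 1,\qquad\langle x,Bx-\tfrac14\mathbf 1\rangle=0.$$
After normalization to sum one, these points are exactly the symmetric Nash equilibria of the symmetric game with cost matrix $B$.

Computing a Nash equilibrium of a rational bimatrix game is PPAD-complete [18], and the standard block symmetrization reduces it to this symmetric problem. Hence computing an exact stationary point is PPAD-hard for the Kullback–Leibler kernel, even when $C$ is a box and $Q$ is a subspace.

## 5. Conclusion

For separable kernels satisfying (B1) and (B2), the consistency assumption in [5] cannot be replaced by boundedness of the sets together with an arbitrarily small gap. A residual of order $\Delta$ remains attainable, and in $L^2$ this order is the best possible. In finite dimensions a smaller residual can be reached, but in the worst case no projection method improves on grid search by more than a constant factor in the exponent. We have not optimized that constant.

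These results concern the direction (1.3) and its stationary points. Minimizing $\operatorname{dist}(Ax,Q)$ over $C$ is still a convex problem, and the lower bounds do not apply to it. We make no claim about nonseparable kernels.
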